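# Deterministic Non-Monotone Submodular Maximization under Matroid and Knapsack Constraints with Polylogarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the ratio that a deterministic algorithm can achieve for non-monotone submodular maximization under a matroid and a knapsack constraint with $o(n)$ value queries. Suppose that the constant vector $p\mathbf 1$, with $p\le 1/2$, is fractionally feasible, and let $\rho=p(1-p)$. The optimal ratio is $\rho/(1+\rho)$ for arbitrary costs, and $\rho$ for small costs or a matroid alone. Our algorithms reach both ratios, up to $\epsilon$, with only $O_\epsilon(\log^5 n)$ value queries. Without constraints this gives $1/4-\epsilon$, and $1/2-\epsilon$ for symmetric functions. The main tool is RingSearch, a local search over cyclically ordered partitions of the ground set. It finds $O(\log n)$ parts some union of which has a constant fraction of the optimal value.

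## 1. Introduction

Maximizing a non-negative submodular function $f$ on a ground set $E$ of size $n$ includes maximum cut, revenue maximization and data summarization. The manuscript (Anonymous) studies this task under a matroid and a budget (SMMB). It handles non-monotonicity with two devices whose costs are very different.

(1) Its randomized algorithm LinAdapt calls USM1, which solves unconstrained submodular maximization (USM) by trying random subsets. USM1 has ratio $1/4-\epsilon$ with probability $1-\delta$ and uses $O(\log(1/\delta)/\epsilon)$ queries. This bound is independent of $n$ but diverges as $\delta\to0$.

(2) Its deterministic algorithms TwinGreedy2 and ITW grow two disjoint sets and query the elements one at a time against both.

The contrast suggests two questions.

**Q1: How many queries does the guarantee of USM1 cost at $\delta=0$?**

**Q2: What can a deterministic algorithm guarantee for SMMB with too few queries to inspect the elements individually?**

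The answer to Q2 must depend on the constraints, since no constant ratio is possible for a matroid of rank one (Li et al., 2022). For $p\in(0,1/2]$, call an instance with costs $c$ and budget $B$ **$p$-loose** if
$$p|A|\le \operatorname{rank}(A)\ \text{ for all }A\subseteq E,\qquad p\,c(E)\le B.$$
Write $\rho=p(1-p)$. USM is $1/2$-loose, and a cardinality constraint $k\le n/2$ is $k/n$-loose.

*Table 1. Comparison of query-efficient algorithms. The last two rows concern $p$-loose instances.*

| Reference | Problem | Ratio | Value queries | Deterministic |
|---|---|---|---|---|
| USM1 (Fahrbach et al., 2019) | USM | $1/4-\epsilon$ | $O(\log(1/\delta)/\epsilon)$ | no |
| (Buchbinder & Feldman, 2018) | USM | $1/2-\epsilon$ | $O(n/\epsilon)$ | yes |
| From (Razborov, 1992) | USM | $\Omega(1/\log n)$ | $O(\log n)$ | yes |
| (Plevrakis et al., 2024) | graph cuts | $1/2-\epsilon$ | $O_\epsilon(\log n)$ | yes |
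| (Balkanski et al., 2024) | matroid | $1/11.66$ | $2n$ | yes |
| TwinGreedy2 (Anonymous)† | SMMB | $1/19$ | $3n$ | yes |
| **This work** | USM | $1/4-\epsilon$ | $O_\epsilon(\log^5n)$ | yes |
| **This work** | symmetric USM | $1/2-\epsilon$ | $O_\epsilon(\log^5n)$ | yes |
| **This work** | SMMB, small costs | $\rho-\epsilon$ | $O_\epsilon(\log^5n)$ | yes |
| **This work** | SMMB | $\rho/(1+\rho)-\epsilon$ | $O_\epsilon(\log^5n)$ | yes |

†As stated there. Its Eq. (7) does not account for elements refused by the matroid. Nothing below depends on that result.

**Our contributions and techniques.**

- First, RingSearch gives a $1/18$-approximation for symmetric USM with $O(\log^5n)$ queries. It places the parts of a partition on a ring and moves elements between neighbours to raise the average value of an arc. Near a local optimum, $f$ is almost modular inside the parts, so the parts can be treated as single elements.
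- Second, SplitMerge uses RingSearch to build a partition with $O_\epsilon(1)$ parts. Sampling whole parts with probability $p$ then has ratio $\rho-\epsilon$. This answers Q1.
- Third, LogSMMB turns this sample into a feasible set with $O_\epsilon(\log n)$ rounding queries. A matching lower bound shows that its ratios are optimal for deterministic algorithms with $o(n)$ queries. This answers Q2.

**Paper Organization.** Section 2 reviews earlier work and Section 3 sets up the tools. Sections 4–6 present the three algorithms. Section 7 proves the lower bound, and Section 8 concludes.

## 2. Related Works

**Deterministic algorithms.** Double greedy has ratio $1/3$ for USM (Buchbinder et al., 2012), and its derandomized variant has ratio $1/2-\epsilon$ (Buchbinder & Feldman, 2018). Both use linearly many queries. Exceeding $1/2$ takes exponentially many, even for symmetric functions (Feige et al., 2011). Recent constrained results include $0.401$ for a matroid (Chen et al., 2026) and $1/4-\epsilon$ for a knapsack with linear queries (Liu & Zhang, 2026). For monotone functions over a matroid, $1-1/e-\epsilon$ is possible with nearly linear queries (Terao, 2026). All of these use $\Omega(n)$ queries.

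**Sublinear query complexity.** (Li et al., 2022) show that improving on a random set needs $\Omega(n/\log n)$ queries. (Plevrakis et al., 2024) prove that the deterministic query complexity of any fixed ratio below $1/2$ for undirected maximum cut is $\Theta(\log n)$. They note that this is exponentially better than the known bounds for general submodular functions. We reduce that gap to a polynomial one. Section 7 adapts the lower-bound ideas of these two papers.

**Non-adaptive algorithms.** The bound of (Razborov, 1992) on submodular complexity measures amounts to an $\Omega(1/\log n)$-approximation from $O(\log n)$ fixed queries. We reproduce his argument as Lemma 3.3. (Adamczyk et al., 2026) study whether a fixed family of polynomially many sets always contains a constant-factor solution to USM. We have seen only their problem statement, so we make no quantitative comparison, and our unconstrained special case may overlap with their results.

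**Techniques.** Sampling whole blocks of elements appears in (Buchbinder & Feldman, 2024). Alternating splits and merges resembles boosting by branching programs (Mansour & McAllester, 2002). Our rounding is a deterministic block version of swap rounding (Chekuri et al., 2010).

## 3. Preliminaries

Let $f:2^E\to\mathbb R_{\ge0}$ be submodular, with $n\ge2$. We do not assume $f(\emptyset)=0$. Write $f(A\mid C)=f(A\cup C)-f(C)$ and $\bar A=E\setminus A$. The function is *symmetric* if $f(A)=f(\bar A)$ for all $A$.

**Definition 3.1 (SMMB).** Given a matroid $(E,\mathcal I)$, costs $c(e)\ge0$ and a budget $B>0$, maximize $f(S)$ subject to $S\in\mathcal I$ and $c(S)\le B$. The optimal value is $\mathsf{opt}$.

We count value queries only. For fixed $\epsilon$, our algorithms use polynomial time and polynomially many independence queries.

We use the following notation.

- $V=\max_A\big(f(A)+f(\bar A)\big)$. Thus $V\ge\max f\ge\mathsf{opt}$.
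- $d=\lceil\log_2n\rceil$. The elements have distinct $d$-bit labels, and $T_b$ is the set of elements whose $b$-th bit is $1$.
- A partition $P=(U_1,\dots,U_K)$ may have empty parts. The partition $P\wedge T$ replaces each $U_i$ by $U_i\cap T$ and $U_i\setminus T$.
- $R_s$ is the union of a random collection of parts, each sampled independently with probability $s$, and $F_P(s)=\mathbb E f(R_s)$.

For disjoint $U$ and $C$, the gain from splitting $U$ by $T$ in the context $C$ is
$$\lambda(T;U,C)=f(C\cup(U\cap T))+f(C\cup(U\setminus T))-f(C)-f(C\cup U).$$
As a function of $T$, it is non-negative, symmetric and submodular. The same holds for
$$\Lambda_{P,s}(T)=\sum_i\mathbb E\,\lambda(T;U_i,R_s\setminus U_i).$$

We need two published facts.

**(F1)** If $h\ge0$ is submodular and a random set $A$ contains each element with probability at most $s$, then $\mathbb Eh(A)\ge(1-s)h(\emptyset)$ (Buchbinder et al., 2014).

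**(F2)** $F_P$ is concave on $[0,1]$ (Calinescu et al., 2011).

Since $F_P\ge0$, concavity gives, for $s\in(0,1)$ and $y\in[0,1]$,
$$|F_P(y)-F_P(s)|\le\frac{|y-s|}{\min\{s,1-s\}}F_P(s).\tag{1}$$

For $L\ge2$, the *weights of order $L$* are $\omega_\ell=6\ell(L-\ell)/(L^3-L)$ for $0\le\ell\le L$. They sum to $1$ and satisfy $2\omega_\ell-\omega_{\ell-1}-\omega_{\ell+1}=12/(L^3-L)$. For $a_0,\dots,a_L\in[0,A]$, collecting the coefficient of each $a_\ell$ gives
$$\sum_{\ell=1}^{L-1}\omega_\ell(2a_\ell-a_{\ell-1}-a_{\ell+1})\le\frac{12}{L^3-L}\sum_{\ell=1}^{L-1}a_\ell\le\frac{12A}{L^2}.\tag{2}$$

The first lemma says that sampling whole parts works unless much can be gained by splitting them.

**Lemma 3.2.** *For every partition $P$, set $O$ and $s\in[0,1]$,*
$$F_P(s)\ge s(1-s)\big(f(O)+f(\bar O)-\Lambda_{P,s}(O)\big).$$

*Proof.* Put $R=R_s$ and $C_i=R\setminus U_i$. For $Z\in\{O,\bar O\}$, submodularity gives
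$$f(R\cup Z)\le f(R)+\sum_{i\text{ not sampled}}\big[f(C_i\cup(U_i\cap Z))-f(C_i)\big],$$
$$f(R\cap Z)\le f(R)+\sum_{i\text{ sampled}}\big[f(C_i\cup(U_i\cap Z))-f(C_i\cup U_i)\big].$$
Multiply the first inequality by $s$ and the second by $1-s$. Sum over both choices of $Z$ and take expectations. Since $C_i$ is independent of whether $i$ is sampled, the right side becomes $2F_P(s)+2s(1-s)\Lambda_{P,s}(O)$.

By (F1), $\mathbb Ef(R\cup Z)\ge(1-s)f(Z)$. Applying (F1) to $A\mapsto f(Z\setminus A)$ and the random set $\bar R$ gives $\mathbb Ef(R\cap Z)\ge sf(Z)$. So the left side is at least $2s(1-s)(f(O)+f(\bar O))$. □

**Lemma 3.3** (after Razborov, 1992). *Let $h\ge0$ be symmetric and submodular on $W\subseteq E$, with $h(\emptyset)=0$. Then $\max h\le2\sum_{b=1}^dh(W\cap T_b)$.*

*Proof.* Let $P_b$ be the partition of $W$ by the first $b$ bits. Let $H_b$ be the expectation of $h$ on a uniformly random union of its parts, so $H_0=0$.

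Take two independent such unions $A,A'$ for $P_{b-1}$, and put $T=W\cap T_b$ and $T'=W\setminus T_b$. The sets $(A\cap T)\cup(A'\cap T')$ and $(A\cup T)\cap(A'\cup T')$ are each a uniformly random union for $P_b$. By submodularity and non-negativity, their values sum to at most
$$h(A\cap T)+h(A\cup T)+h(A'\cap T')+h(A'\cup T')\le h(A)+h(A')+2h(T).$$
Hence $H_b\le H_{b-1}+h(W\cap T_b)$. The parts of $P_d$ have at most one element, so their splitting gains vanish. Lemma 3.2 with $s=1/2$ then gives $H_d\ge\frac12\max h$. □

## 4. RingSearch, a constant ratio for symmetric functions

In this section $f$ is symmetric and $M=\max f$. We keep $K=100d$ parts, indexed modulo $K$, and use the weights of order $K$. An *arc* is a run of consecutive parts. Define:

- $W_i=U_i\cup U_{i+1}$;
- $D_{i,\ell}=U_{i-\ell+1}\cup\dots\cup U_{i-1}$, the union of the $\ell-1$ parts before $U_i$, for $1\le\ell\le K$;
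- $J_i(A)=\sum_{\ell=1}^{K-1}\omega_\ell f(D_{i,\ell}\cup A)$ for $A\subseteq W_i$.

For $\ell\le K-1$, the set $D_{i,\ell}$ is disjoint from $W_i$. Each $J_i$ is submodular.

> **Algorithm 1** RingSearch$(f)$
>
> 1. $P\leftarrow(E,\emptyset,\dots,\emptyset)$.
> 2. Repeat $K^3$ times:
>    - Over all $i$ and all $A\in\{U_i\}\cup\{W_i\cap T_b,\ W_i\setminus T_b:b\le d\}$, maximize $\gamma=J_i(A)-J_i(U_i)$.
>    - Record $(P,\gamma)$. Then set $(U_i,U_{i+1})\leftarrow(A,W_i\setminus A)$.
> 3. Let $(P,\gamma)$ be the record with the smallest $\gamma$.
> 4. Run deterministic double greedy with the parts of $P$ as elements, and return the resulting union.

Below, $(P,\gamma)$ is the record chosen in line 3, and $O$ maximizes $f$.

**Lemma 4.1.** $\gamma\le M/(2K^2)$.

*Proof.* The potential $\sum_iJ_i(U_i)$ lies in $[0,KM]$. It counts the value of every arc of length $\ell$ with weight $\omega_\ell$. A move at $i$ changes only the arcs that end at $U_i$ and their complements. Since $f$ is symmetric and $\omega_\ell=\omega_{K-\ell}$, the move raises the potential by twice its recorded gain. The $K^3$ gains therefore sum to at most $KM/2$. □

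**Lemma 4.2.** $\sum_i\sum_\ell\omega_\ell\,\lambda(O;U_i,D_{i,\ell})\le0.26M$.

*Proof.* For $A\subseteq W_i$, put
$$h_i(A)=J_i(A)+J_i(W_i\setminus A)-J_i(\emptyset)-J_i(W_i).$$
This function satisfies the hypotheses of Lemma 3.3. Let $\sigma_i=2J_i(U_i)-J_i(\emptyset)-J_i(W_i)$. No move gains more than $\gamma$, so $h_i(W_i\cap T_b)\le\sigma_i+2\gamma$ for every $b$. Hence $\max h_i\le2d(\sigma_i+2\gamma)$.

Let $a_\ell\in[0,KM]$ be the total value of the $K$ arcs of length $\ell$, with $a_0=Kf(\emptyset)$ and $a_K=Kf(E)$. By (2),
$$\sum_i\sigma_i=\sum_{\ell=1}^{K-1}\omega_\ell(2a_\ell-a_{\ell-1}-a_{\ell+1})\le\frac{12M}K.$$
Together with Lemma 4.1, this gives $\sum_i\max h_i\le26dM/K=0.26M$.

Finally, for $A=U_i\cap O$, submodularity of $J_i$ gives
$$\sum_\ell\omega_\ell\lambda(O;U_i,D_{i,\ell})=J_i(A\mid\emptyset)-J_i(A\mid U_i\setminus A)\le J_i(A\mid\emptyset)-J_i(A\mid W_i\setminus A)=h_i(A).\qquad□$$

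Lemma 4.2 controls contexts that are arcs, whereas Lemma 3.2 needs random contexts. The next lemma charges the difference to $F_P$ itself.

**Lemma 4.3.** $\Lambda_{P,1/2}(O)\le0.26M+6.01F_P(1/2)$.

*Proof.* Let $C$ and $D$ be disjoint from $U$. We claim that
$$\lambda(O;U,C)\le\lambda(O;U,D)+f(U\mid C\cap D)-f(U\mid C\cup D).\tag{3}$$
For $X$ disjoint from $U$, put
$$u(X)=f(U\mid X),\qquad\alpha(X)=f(U\cap O\mid X),\qquad\beta(X)=f(U\cap O\mid X\cup(U\setminus O)).$$
Then $\lambda(O;U,X)=\alpha(X)-\beta(X)$. Each of $\alpha$, $\beta$, $u-\alpha$ and $u-\beta$ is a marginal value, and so is non-increasing in $X$. Therefore
$$\alpha(C)\le\alpha(C\cap D)\le\alpha(D)+u(C\cap D)-u(D),$$
$$\beta(C)\ge\beta(C\cup D)\ge\beta(D)+u(C\cup D)-u(D).$$
Subtracting proves (3).

Now let $R=R_{1/2}$, $C_i=R\setminus U_i$ and $F=F_P(1/2)$. Define
$$\Delta_i(D)=\mathbb E\big[f(U_i\mid C_i\cap D)-f(U_i\mid C_i\cup D)\big]\ge0.$$
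Take any linear order of the parts, and let $D_i$ be the union of the parts before $U_i$. Telescoping gives
$$f(R)-f(\emptyset)=\sum_{i\text{ sampled}}f(U_i\mid C_i\cap D_i),\qquad f(E)-f(R)=\sum_{i\text{ not sampled}}f(U_i\mid C_i\cup D_i).$$
Taking expectations, $\sum_i\Delta_i(D_i)=4F-2f(\emptyset)-2f(E)\le4F$.

Each pair $(i,\ell)$ occurs in exactly one of the $K$ rotations of the ring, so $\sum_{i,\ell}\Delta_i(D_{i,\ell})\le4KF$. Since $\omega_\ell\le1.5K/(K^2-1)$ and $K\ge100$,
$$\sum_{i,\ell}\omega_\ell\Delta_i(D_{i,\ell})\le6.01F.$$
Apply (3) to $(U_i,C_i,D_{i,\ell})$, take expectations, and sum with weights $\omega_\ell$. Lemma 4.2 completes the proof. □

**Theorem 4.4.** *For a non-negative symmetric submodular function, RingSearch returns a set of value at least $M/18$ with $O(\log^5n)$ queries.*

*Proof.* Lemmas 3.2 and 4.3 give $4F\ge2M-0.26M-6.01F$. Hence $F\ge M/6$, and some union of parts has value at least $M/6$. Double greedy obtains a third of this with $O(K)$ queries (Buchbinder et al., 2012).

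For the query count, store $f(D_{j,\ell}\cup A)$ for all $j$, $\ell$ and candidates $A$. This initially takes $O(K^2d)$ queries. After a move at $i$, recompute the $O(Kd)$ entries with $j\in\{i-1,i,i+1\}$. For every other $j$, the candidates stay the same and at most one set $D_{j,\ell}$ changes, namely the one beginning with $U_{i+1}$. A move thus costs $O(Kd)$ queries, and the total is $O(K^4d)=O(\log^5n)$. □

## 5. An improvement of RingSearch, algorithm SplitMerge

We now drop symmetry. If $F_P(p)$ is too small, Lemma 3.2 shows that a symmetric submodular splitting gain has a large maximum. RingSearch finds a good split, and merging then restores the number of parts.

Given $0<\epsilon\le p\le1/2$, set
$$L=\lceil54/\epsilon^2\rceil,\quad N=\lceil72L/\epsilon^2\rceil,\quad K=\lceil N/\epsilon\rceil^2,\quad q=\frac{\epsilon}{2L},\quad s_\ell=p-\frac\epsilon4+\ell q.$$
Every $s\in[s_0,s_L]$ satisfies $|s-p|\le\epsilon/4$, $\min\{s,1-s\}\ge3\epsilon/4$ and $s(1-s)\ge q$. With the weights of order $L$, define
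$$\Psi(P)=\sum_{\ell=1}^{L-1}\omega_\ell F_P(s_\ell),\qquad G_P(T)=\sum_{\ell=1}^{L-1}\frac{\omega_\ell}{2q}\int_{s_{\ell-1}}^{s_{\ell+1}}\Lambda_{P,s}(T)\,ds.$$
Both are explicit linear combinations of $2^{O(K)}$ values of $f$. The function $G_P$ is non-negative, symmetric and submodular.

> **Algorithm 2** SplitMerge$(f,p,\epsilon)$
>
> 1. $P_0\leftarrow(E,\emptyset,\dots,\emptyset)$, with $K$ parts.
> 2. For $t=0,\dots,N-1$:
>    - $T\leftarrow$ RingSearch$(G_{P_t})$.
>    - Among all mergers of the parts of $P_t\wedge T$ into $K$ groups, let $P_{t+1}$ maximize $\Psi$.
> 3. Return the $P_t$ with the largest $F_{P_t}(p)$.

**Lemma 5.1.** *If $0<q\le s(1-s)$, then*
$$2F_{P\wedge T}(s)\ge F_P(s-q)+F_P(s+q)+\int_{s-q}^{s+q}\Lambda_{P,y}(T)\,dy.$$
*Also, refining a partition never decreases $F_P(s)$.*

*Proof.* Consider a random set that meets the parts independently. Let its intersection with $U_i$ be $U_i$, $U_i\cap T$, $U_i\setminus T$ or $\emptyset$ with probabilities $s-q_i$, $q_i$, $q_i$ and $1-s-q_i$. The derivative of its expected value in $q_i$ is an expectation of $\lambda(T;U_i,\cdot)$, which is non-negative. Taking all $q_i=0$ gives $F_P(s)$, and taking all $q_i=s(1-s)$ gives $F_{P\wedge T}(s)$. Repeated splitting proves the second claim.

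For the first claim, give the parts independent uniform times $\tau_i\in[0,1]$, and realize $R_y$ as the union of the parts with $\tau_i\le y$. Let $D_i$ be the union of the parts earlier than $U_i$, and let $I=\{i:s-q<\tau_i\le s+q\}$. For each $i$ independently, name the sets $U_i\cap T$ and $U_i\setminus T$ as $A_i$ and $A_i'$ in random order. Put
$$Z=R_{s-q}\cup\bigcup_{i\in I}A_i,\qquad Z'=R_{s-q}\cup\bigcup_{i\in I}A_i'.$$

Submodularity gives $f(Z)\ge f(R_{s-q})+\sum_{i\in I}f(A_i\mid D_i)$, and likewise for $Z'$. Moreover, $f(R_{s+q})=f(R_{s-q})+\sum_{i\in I}f(U_i\mid D_i)$. Thus
$$f(Z)+f(Z')\ge f(R_{s-q})+f(R_{s+q})+\sum_{i\in I}\lambda(T;U_i,D_i).$$
Given $\tau_i=y$, the set $D_i$ is distributed as an unconditioned sample $R_y\setminus U_i$. The last sum therefore has the stated integral as its expectation. Both $Z$ and $Z'$ have the distribution of the first paragraph with $q_i=q$, so each has expected value at most $F_{P\wedge T}(s)$. □

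**Lemma 5.2.** *Every partition $P$ can be merged into a partition $P'$ with $K$ parts such that $\Psi(P')\ge\Psi(P)-V/N$.*

*Proof.* Assign each part independently to a uniformly random group, and sample each group with probability $s=s_\ell$. Condition on the set of sampled groups, and let $\xi$ be its size. The original parts are then included independently with probability $\xi/K$. Hence $\mathbb EF_{P'}(s)=\mathbb EF_P(\xi/K)$.

Since $\mathbb E|\xi/K-s|\le1/(2\sqrt K)$, inequality (1) bounds the loss by $V/(\epsilon\sqrt K)\le V/N$. Average over $\ell$ and take the best assignment. □

**Theorem 5.3.** *SplitMerge uses $2^{O(\epsilon^{-10})}\log^5n$ queries and returns a partition with $O(\epsilon^{-10})$ parts and $F_P(p)\ge(\rho-\epsilon)V$.*

*Proof.* The query bound follows from Theorem 4.4. Call $P$ *bad* if $F_P(p)<(\rho-\epsilon)V$, and let $O$ attain $V$.

For bad $P$ and $s\in[s_0,s_L]$, inequality (1) and $F_P(p)\le pV$ give
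$$F_P(s)\le(\rho-3\epsilon/4)V\le V/4.$$
Since $s(1-s)\ge\rho-\epsilon/4$, Lemma 3.2 gives $s(1-s)\Lambda_{P,s}(O)\ge\epsilon V/2$. Hence $G_P(O)\ge2\epsilon V$, and RingSearch returns $T$ with $G_P(T)\ge\epsilon V/9$.

By Lemma 5.1 and by (2) with $A=V/4$,
$$\Psi(P\wedge T)-\Psi(P)\ge qG_P(T)-\frac{3V}{2L^2}\ge\frac{\epsilon^2V}{18L}-\frac{\epsilon^2V}{36L}\ge\frac{2V}N.$$
By Lemma 5.2, a round that starts from a bad partition raises $\Psi$ by at least $V/N$. If all of $P_0,\dots,P_N$ were bad, we would have $V>0$ and $V\le\Psi(P_N)\le V/4$, a contradiction. □

Taking $p=1/2$ and returning the best union of parts answers Q1. For symmetric $f$ we have $V=2\max f$, which doubles the ratio.

**Corollary 5.4.** *A deterministic algorithm with $O_\epsilon(\log^5n)$ queries has ratio $1/4-\epsilon$ for USM and $1/2-\epsilon$ for symmetric USM.*

## 6. An extension to the SMMB problem, algorithm LogSMMB

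A union of parts need not be feasible, and we cannot afford a query for each exchange of two elements. We therefore exchange whole blocks, using two results that can be implemented by matroid partition without value queries.

**(F3)** If $|A|\le m\operatorname{rank}(A)$ for all $A$, then the ground set splits into $m$ independent sets (Edmonds, 1965).

**(F4)** Let $I,I'$ be bases. For every partition $(X_i)$ of $I\setminus I'$, there is a partition $(Y_i)$ of $I'\setminus I$ such that each $(I\setminus X_i)\cup Y_i$ is a base (Greene & Magnanti, 1975).

In (F4) one may instead prescribe $(Y_i)$ and obtain $(X_i)$. To see this, restrict to $I\cup I'$, contract $I\cap I'$, and apply (F4) in the dual matroid.

Let $h$ be a submodular function of arbitrary sign, and fix a partition $(U_1,\dots,U_K)$. For $x\in[0,1]^E$, define
$$H(x)=\mathbb E\,h\Big(\bigcup_i\{e\in U_i:x_e>\theta_i\}\Big),$$
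where the $\theta_i$ are independent and uniform in $[0,1]$. Then $H(\mathbf 1_S)=h(S)$ and $H(s\mathbf 1)=\mathbb Eh(R_s)$. In the coordinates of one part, $H$ is an average of Lovász extensions, and so is convex (Lovász, 1983). If all coordinates are multiples of $1/m$, evaluating $H$ takes $m^K$ queries.

**Lemma 6.1.** *Let $x$ be the average of the indicator vectors of $m\ge2$ given independent sets, and let $\delta>0$. One can deterministically find an independent set $S$ with $h(S)\ge H(x)-\delta$, using*
$$O\Big(m^K(Km)^4\Big(1+\frac{\max h-H(x)}\delta\Big)\log(mn)\Big)$$
*queries to $h$.*

*Proof.* Let $r$ be the rank. Add $r$ free dummy elements, ignored by $h$, and truncate the matroid to rank $r$. Put the dummies in $U_1$ and use them to extend the given sets to bases $I_1,\dots,I_m$. From now on, $x$ is the average of the current bases.

*Moves.* Fix an ordered pair $(a,b)$. Apply (F4) to $I_a$ and $I_b$ with $X_i=(I_a\setminus I_b)\cap U_i$, obtaining sets $Y_i$. For each $i$, apply the second form of (F4) to $I_a$ and $(I_a\setminus X_i)\cup Y_i$, prescribing $Y_{ij}=Y_i\cap U_j$. This yields a partition $(X_{ij})_j$ of $X_i$. The move $(a,b,i,j)$ replaces $I_a$ by the base $(I_a\setminus X_{ij})\cup Y_{ij}$.

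Choose one of these $(Km)^2$ moves uniformly, and let $z$ be the change in $x$. An element $e$ is removed with probability $x_e(1-x_e)/K^2$, and is added with the same probability. Hence
$$\mathbb Ez_e=0,\qquad\mathbb Ez_e^2=\kappa\,x_e(1-x_e),\qquad\text{where }\kappa=2/(Km)^2.$$

*Value.* Let $z^{(k)}$ be the restriction of $z$ to $U_k$. For every move,
$$H(x+z)-H(x)\ge\sum_k\big[H(x+z^{(k)})-H(x)\big].$$
If $i=j$, this is an equality. If $i\ne j$, fix the thresholds. The move then deletes elements of $U_i$ and adds elements of $U_j$, and the deletion can only increase the marginal value of the addition. Convexity within each part and $\mathbb Ez=0$ now give $\mathbb EH(x+z)\ge H(x)$.

*Progress.* Let $y(x)=2m\sum_ex_e(1-x_e)\le mn$. Then $\mathbb Ey(x+z)=(1-\kappa)y(x)$. If $x$ is not integral, then $y(x)\ge1$, and concavity of the logarithm gives
$$\mathbb E\ln(1+y(x+z))\le\ln(1+y(x))-\kappa/2.$$
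So some move raises the potential
$$H(x)-\delta\,\frac{\ln(1+y(x))}{\ln(1+mn)}$$
by at least $\delta/((Km)^2\ln(1+mn))$. Take the best move until $x$ is integral. Each step costs $(Km)^2m^K$ queries. The potential starts at no less than $H(x)-\delta$ and never exceeds $\max h$, which bounds the number of steps. At the end all bases coincide, and the potential equals their value. Delete the dummies to obtain $S$. □

We enforce the budget by a submodular penalty. As in TwinGreedy2, expensive elements are handled separately. Assume $\epsilon<\rho$, since otherwise the empty set meets both guarantees below.

> **Algorithm 3** LogSMMB$(f,E,\mathcal I,c,B,p,\epsilon)$
>
> 1. Set $\eta=\epsilon/60$ and $m=\lceil1/\eta\rceil$. Choose a multiple $s$ of $1/m$ in $[p-2\eta,p-\eta]$.
> 2. Set $E_1=\{e:c(e)>\eta^3B\}$ and $E_2=E\setminus E_1$. Find the best feasible $S_1\subseteq E_1$ by enumeration.
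> 3. Run RingSearch on $A\mapsto f(A)+f(E_2\setminus A)$ over $E_2$. Let $\Gamma$ be $18$ times the value found. If $\Gamma=0$, return $S_1$.
> 4. Let $P\leftarrow$ SplitMerge$(f|_{E_2},s,\eta)$. Greedily cut each part into pieces of cost at most $2\eta^3B$, all but one of which cost at least $\eta^3B$.
> 5. Apply Lemma 6.1 on $E_2$ to this partition, with $x=s\mathbf 1$, $\delta=\eta\Gamma$ and
> $$h(A)=f(A)-\Gamma\Big(\frac{c(A)-s\,c(E_2)}{\eta B}\Big)^2.$$
> 6. Call the result $S_2$, and return the better of $S_1$ and $S_2$.

**Theorem 6.2.** *On a $p$-loose instance, LogSMMB is deterministic, uses $2^{\mathrm{poly}(1/\epsilon)}\log^5n$ value queries, and returns a feasible set $S$ with*
$$f(S)\ge\Big(\frac\rho{1+\rho}-\epsilon\Big)\mathsf{opt}.$$
*If every cost is at most $(\epsilon/60)^3B$, then $f(S)\ge(\rho-\epsilon)V\ge(\rho-\epsilon)\mathsf{opt}$.*

*Proof.* Let $V_2$ be the quantity $V$ for $f$ restricted to $E_2$. Theorem 4.4 gives $V_2\le\Gamma\le18V_2$. If $\Gamma=0$, then $f$ vanishes on subsets of $E_2$, so $S_1$ is optimal and both claims hold. Assume $\Gamma>0$.

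*Line 5 is valid.* The function $h$ is submodular, because a concave function of $c(A)$ is submodular. Replace each element of $E_2$ by $sm$ parallel copies. Since $s\le p$, (F3) gives $m$ independent sets that cover every element exactly $sm$ times. Their average is $s\mathbf 1$.

*Feasibility.* The cost $c(R_s)$ has mean $s\,c(E_2)\le(s/p)B\le(1-2\eta)B$. Its variance is at most $s\sum_ic(U_i)^2\le2\eta^3B^2$. Hence $H(s\mathbf 1)\ge F_P(s)-2\eta\Gamma$, and
$$h(S_2)\ge F_P(s)-3\eta\Gamma\ge-3\eta\Gamma.\tag{4}$$
A set of cost above $B$ has $h<\Gamma-4\Gamma=-3\Gamma$. So $S_2$ respects the budget.

*Ratio.* By Lemma 5.1, cutting the parts does not decrease $F_P(s)$. Theorem 5.3 and (4) give
$$f(S_2)\ge h(S_2)\ge\big(s(1-s)-55\eta\big)V_2\ge(\rho-\epsilon)V_2.$$
This proves the second claim, where $E_2=E$. In general, for an optimal solution $O$,
$$\mathsf{opt}\le f(O\cap E_1)+f(O\cap E_2)\le f(S_1)+V_2\le\Big(1+\frac1{\rho-\epsilon}\Big)f(S).$$
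The first claim follows because $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$.

*Queries.* We have $c(E)\le B/p\le B/\eta$. So $|E_1|\le\eta^{-4}$, and the cutting in line 4 adds at most $\eta^{-4}$ parts. Also, $(\max h-H(s\mathbf 1))/\delta=O(1/\eta)$. Theorems 4.4 and 5.3 and Lemma 6.1 give the stated bound. □

## 7. Optimality of the ratios

**Theorem 7.1.** *Fix $p\in(0,1/2]$, and consider a deterministic algorithm with $t=o(n)$ value queries on $p$-loose instances.*

**a)** *With zero costs, its ratio is at most $\rho+o(1)$. For $p=1/2$, this holds already for USM.*

**b)** *With arbitrary costs, its ratio is at most $\rho/(1+\rho)+o(1)$.*

*Proof.* Take a set $E_0$ of $m$ elements and an integer $1\le k<m$. Answer each query $Q\subseteq E_0$ with $\frac{|Q|}m(1-\frac{|Q|}m)$. Let $\mathcal Q$ consist of the $t$ queries, the output and $E_0$. The polytope
$$\{z\in[0,1]^{E_0}:z(Q)=k|Q|/m\text{ for all }Q\in\mathcal Q\}$$
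contains $(k/m)\mathbf 1$. It therefore has a vertex $z$, and this vertex has at most $t+2$ fractional coordinates.

Put $u=z/k$, $v=(\mathbf 1-z)/(m-k)$ and $f_z(A)=u(A)\,v(E_0\setminus A)$. This is a directed cut function, so it is non-negative and submodular. It agrees with the answer rule on all of $\mathcal Q$. The set $O=\{e:z_e=1\}$ has $k-t-2\le|O|\le k$, and
$$f_z(O)=|O|/k\ge1-(t+2)/k.$$

**a)** Take $m=n$, $k=\lceil pn\rceil$ and the uniform matroid of rank $k$. For $p=1/2$, the free matroid works as well. The set $O$ is feasible and has value $1-o(1)$. The output has value at most $\rho+1/n$.

**b)** Take $m=n-1$ and $k=\lceil\sqrt{m(t+2)}\rceil$, so that $t+2=o(k)$ and $k=o(m)$. Give $E_0$ unit costs and the uniform matroid of rank $\lceil pm\rceil$. Add a coloop $e^*$ of cost $m-k$, and set $B=m$. This instance is $p$-loose.

Let $e^*$ contribute $\rho$ additively to the objective, and apply the construction above to the intersections of the queries and the output with $E_0$. For large $n$, the set $O\cup\{e^*\}$ is feasible and has value $1+\rho-o(1)$. An output containing $e^*$ has at most $k$ other elements, so its value is at most $\rho+k/m$. An output without $e^*$ has value at most $\rho+1/m$. □

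## 8. Conclusions

On $p$-loose SMMB instances, $O_\epsilon(\log^5n)$ deterministic queries achieve, up to $\epsilon$, the best ratio available with any sublinear number of queries. For USM, our results and those cited in Section 2 give three regimes for a fixed ratio $\alpha$. The deterministic query complexity is $(\log n)^{\Theta(1)}$ for $0<\alpha<1/4$, linear for $1/4<\alpha<1/2$, and exponential for $\alpha>1/2$.

These results are theoretical. The constants are large, the dependence on $1/\epsilon$ is exponential, and RingSearch takes $O(\log^3n)$ adaptive rounds where USM1 takes one. We have not determined the correct exponent of $\log n$, which lies between $1$ and $5$.

## References

Adamczyk, M., Ueltzen, R., and Vondrák, J. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript.

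Balkanski, E., DiSilvio, S., Kuhnle, A., and Peng, C. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.

Buchbinder, N. and Feldman, M. Deterministic algorithms for submodular maximization problems. *ACM Trans. Algorithms*, 14(3), 2018.

Buchbinder, N. and Feldman, M. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. arXiv:2409.14325, 2024.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. In *SODA*, 2014.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

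Chen, S., Lin, K., Sun, X., and Zhang, J. A deterministic 0.401-approximation for non-monotone submodular maximization under matroid constraints. arXiv:2610.16785, 2026.

Edmonds, J. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B, 1965.

Fahrbach, M., Mirrokni, V., and Zadimoghaddam, M. Non-monotone submodular maximization with nearly optimal adaptivity and query complexity. In *ICML*, 2019.

Feige, U., Mirrokni, V., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

Greene, C. and Magnanti, T. Some abstract pivot algorithms. *SIAM J. Appl. Math.*, 29(3), 1975.

Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

Liu, Z. and Zhang, Z. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.

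Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

Mansour, Y. and McAllester, D. Boosting using branching programs. *J. Comput. Syst. Sci.*, 64(1), 2002.

Plevrakis, O., Ragavan, S., and Weinberg, S. M. On the cut-query complexity of approximating max-cut. arXiv:2211.04506, revised 2024.

Razborov, A. On submodular complexity measures. In *Boolean Function Complexity*, LMS Lecture Note Series 169, 1992.

Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
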